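# Sparsifying Sums of Submodular Functions to Nearly Quadratic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many terms are needed to approximate a sum of non-negative submodular functions on $n$ elements, within a factor of $1\pm\epsilon$ on every set. This is the coreset problem for decomposable submodular objectives, also known as cut sparsification of submodular hypergraphs. Previous bounds placed the answer between $n^2$ and $n^3$. We prove that $O(n^2\log(n)/\epsilon^2)$ reweighted terms always suffice, without monotonicity or symmetry, and that importance sampling finds them in polynomial time. This sample size is optimal for importance sampling, and any method needs $\Omega(n^2/\epsilon^2)$ terms. In contrast, preserving the sum of the squares of the functions can require $\Omega(n^{5/2}/\epsilon^2)$ terms.

**Keywords:** submodular functions, coresets, importance sampling, hypergraph sparsification, uniform convergence

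## 1. Introduction

This paper concerns objectives over the subsets of an $n$-element set $V$ that have the form
$$
F(S)=\sum_{i=1}^m f_i(S),
$$
where each $f_i:2^V\to\mathbb R_+$ is submodular. A vector $w\in\mathbb R_+^m$ is an *$\epsilon$-sparsifier* if
$$
\Bigl|\sum_{i=1}^m w_if_i(S)-F(S)\Bigr|\le\epsilon F(S)\qquad\text{for all }S\subseteq V. \tag{1}
$$
Its *size* is its number of non-zero entries. The goal is to determine the smallest size that can be guaranteed, regardless of $m$.

Such sums are common in machine learning. In data summarization there is a term for each user or data point, and rewarding diversity makes the terms non-monotone (Mirzasoleiman et al., 2016). In graphical models the terms are higher-order potentials (Stobbe and Krause, 2010). In hypergraph clustering, $f_i(S)$ is the cost of splitting the $i$th hyperedge (Li and Milenkovic, 2018). Since (1) holds on all sets, one sparsifier serves for both maximization and minimization, under any constraint. By integration over level sets, it also preserves the Lovász extension on $[0,1]^V$.

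For cuts of undirected graphs, size $O(n\log(n)/\epsilon^2)$ suffices (Benczúr and Karger, 1996). Directed graphs can require $\Omega(n^2)$ terms, since each arc of a one-way complete bipartite graph is the only arc in some cut. For general submodular terms, Kenneth and Krauthgamer (2024) proved an upper bound of $O(n^3/\epsilon^2)$. To our knowledge this is the best previous bound, and the correct exponent of $n$ has remained open.

The cubic bound is a product of two factors. The total sensitivity $\sum_i\max_S f_i(S)/F(S)$ is $O(n^2)$, and a union bound over all sets costs a further factor of $n$. Neither estimate can be improved on its own. Can a single instance force both costs at once? If not, can suitable sampling probabilities be computed from value queries?

We show that the two costs do not multiply. The large values of the terms are determined by few elements of $V$, so they require only a small union bound. Our results are as follows.

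- Every sum of non-negative submodular functions has an $\epsilon$-sparsifier of size $O(n^2\log(n)/\epsilon^2)$. It is obtained by i.i.d. sampling, with probabilities computed from $O(n^2)$ submodular minimizations. The algorithm is in Section 3, and the guarantee is Theorem 5 in Section 4.
- Some sums require size $\Omega(n^2/\epsilon^2)$, even for exponentially small $\epsilon$ (Theorem 8, Section 5.1). This determines the exponents of both $n$ and $\epsilon$. For importance sampling the logarithm is necessary as well (Theorem 11, Section 5.2). We do not know whether another method can remove it.
- Preserving $\sum_i f_i(S)^2$ can require $\Omega(n^{5/2}/\epsilon^2)$ terms (Theorem 12, Section 5.3). Spectral sparsifiers of submodular hypergraphs must therefore be polynomially larger than cut sparsifiers in the worst case.

### 1.1 Related Prior Work

Rafiey and Yoshida (2022) studied sparsification of decomposable submodular functions, with a size bound that depends on the number of vertices of the base polytopes. Kenneth and Krauthgamer (2024) obtained the polynomial bound above. Both works sample according to sensitivities or upper bounds on them, as in the coreset framework of Langberg and Schulman (2010).

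Better bounds are known for special families. Nearly linear size is achievable for undirected hypergraph cuts (Chen et al., 2020), for symmetric submodular functions (Jambulapati et al., 2023), and for monotone ones (Khanna et al., 2024). These results do not extend by symmetrization, since $F(V\setminus S)$ can be arbitrarily larger than $F(S)$. For directed hypergraphs, Oko et al. (2023) gave nearly quadratic spectral sparsifiers and a lower bound of $\Omega(n^2/\epsilon)$, and Khanna et al. (2024) gave a reduction to undirected hypergraphs on about $n^2$ vertices. For recent progress on the undirected spectral problem, see Liu and Zhang (2026).

Our scores come from parametric submodular minimization, whose structure is classical (Topkis, 1978; Fujishige, 1980). Related decompositions underlie the edge strengths of Benczúr and Karger (1996) and the quotient sparsifiers of Quanrud (2024). Counting cuts separately at each scale appears in Fung et al. (2011). The main new step here is Lemma 6, which shows that $2n$ parametric problems control every term on every set. The idea of encoding arbitrary labels of a code in a submodular function, used in Section 5, is due to Balcan and Harvey (2011), who do this with matroids.

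## 2. Notations and Definitions

We write $[m]=\{1,\dots,m\}$ and $[a]_+=\max\{a,0\}$. The symmetric difference of two sets is $S\triangle T$, and $\mathbb I[\cdot]$ is the indicator function. We assume that $n\ge2$ and that no $f_i$ is identically zero. Algorithms access the $f_i$ through value oracles, and running time counts oracle calls and arithmetic operations.

### 2.1 Submodular Functions

A function $f$ is submodular if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$. Equivalently, its *mixed differences*
$$
f(A\cup\{x,y\})-f(A\cup\{x\})-f(A\cup\{y\})+f(A)
$$
are non-positive for all distinct $x,y\notin A$. If $f$ is also non-negative, then
$$
f(A\cup B)\le f(A)+f(B)\quad\text{and}\quad f(A\cap B)\le f(A)+f(B). \tag{2}
$$
The minimizers of a submodular function over the supersets of a given set are closed under intersection, so there is a smallest one. A minimizer can be found in strongly polynomial time (Schrijver, 2000).

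Let $g_i$ agree with $f_i$, except that $g_i(\emptyset)=g_i(V)=0$, and let $G=\sum_i g_i$. Each $g_i$ is submodular. Indeed, for nested $A,B$ the defining inequality is an identity. For other pairs neither set is $\emptyset$ or $V$, so the modification can only lower the left-hand side.

The *reflected* functions $\bar g_i(S)=g_i(V\setminus S)$ are also non-negative, submodular, and zero at $\emptyset$ and $V$. Everything we prove about the $g_i$ therefore applies to them.

### 2.2 Probability Tools

*Importance sampling* with a distribution $p$ on $[m]$ and sample size $M$ draws $M$ independent indices from $p$. It sets $w_i=X_i/(Mp_i)$, where $X_i$ is the number of times $i$ is drawn, and $w_i=0$ if $p_i=0$. The resulting vector has size at most $M$.

**Proposition 1.** *Let $y\in\mathbb R_+^m$ satisfy $y_i\le Bp_i$ for all $i$. For $\epsilon\in(0,1)$ and $x>0$, with probability at least $1-2e^{-x}$,*
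$$
\Bigl|\sum_i(w_i-1)y_i\Bigr|\le\frac\epsilon2\sum_i y_i+\frac{2Bx}{\epsilon M}.
$$

**Proof.** The sum $\sum_iw_iy_i$ is the average of $M$ independent copies of $y_I/p_I$, where $I\sim p$. This variable lies in $[0,B]$ and has mean $\mu=\sum_iy_i$, so its variance is at most $B\mu$. By Bernstein's inequality, with the stated probability the deviation is at most
$$
\sqrt{\frac{2B\mu x}{M}}+\frac{2Bx}{3M}\le\frac{\epsilon\mu}2+\frac{Bx}{\epsilon M}+\frac{2Bx}{3M}.
$$
The claim follows since $\epsilon<1$. ∎

## 3. Sampling Algorithm

For $A\subseteq V$ and $t>0$, let $\mathrm{cl}_t(A)$ be the smallest minimizer of
$$
G(U)+t\,|U\setminus A|\qquad\text{over }A\subseteq U\subseteq V.
$$
This is the best enlargement of $A$ when each added element costs $t$. Define $\overline{\mathrm{cl}}_t$ in the same way from the reflected functions. The algorithm uses these sets only for singletons $A$.

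> **Closure Sampling**
>
> **input:** $f_1,\dots,f_m$ and a sample size $M$
>
> **scores:** for each $i$, with the convention $0/0=0$, compute
> $$a_i=\sum_{u\in V}\int_0^\infty g_i\bigl(\mathrm{cl}_t(\{u\})\bigr)\frac{dt}{t^2},\qquad \bar a_i=\sum_{u\in V}\int_0^\infty \bar g_i\bigl(\overline{\mathrm{cl}}_t(\{u\})\bigr)\frac{dt}{t^2},$$
> $$s_i=a_i+\bar a_i+\frac{f_i(\emptyset)}{F(\emptyset)}+\frac{f_i(V)}{F(V)}$$
>
> **output:** the weights of importance sampling with $p_i=s_i/\sum_js_j$ and sample size $M$

We need two properties of the closures. The first is an instance of the monotonicity theorem of Topkis (1978), and we include its short proof.

**Lemma 2.** *If $A\subseteq B$ and $t\ge\tau>0$, then $\mathrm{cl}_t(A)\subseteq\mathrm{cl}_\tau(B)$.*

**Proof.** Let $X=\mathrm{cl}_t(A)$ and $Y=\mathrm{cl}_\tau(B)$. Since $X\cup Y\supseteq B$, the optimality of $Y$ gives $G(Y)\le G(X\cup Y)+\tau|X\setminus Y|$. By submodularity,
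$$
G(X\cap Y)\le G(X)+G(Y)-G(X\cup Y)\le G(X)+t|X\setminus Y|.
$$
Thus $X\cap Y$, which contains $A$, is also a minimizer in the problem defining $X$. Since $X$ is the smallest minimizer, $X\subseteq Y$. ∎

The second property will bound both the total score and the cost of the union bound.

**Lemma 3.** *For every $A\subseteq V$,*
$$
\int_0^\infty|\mathrm{cl}_t(A)\setminus A|\,dt=G(A)
\qquad\text{and}\qquad
\int_0^\infty G\bigl(\mathrm{cl}_t(A)\bigr)\frac{dt}{t^2}\le n-|A|.
$$

**Proof.** For $t\ge0$ let
$$
\varphi_A(t)=\min_{U\supseteq A}\bigl(G(U)+t|U\setminus A|\bigr).
$$
This function is concave and piecewise linear. Taking $U=V$ shows that $0\le\varphi_A(t)\le t(n-|A|)$. For $t\ge G(A)$ the choice $U=A$ is optimal, so $\varphi_A(t)=G(A)$.

The affine function corresponding to $U=\mathrm{cl}_t(A)$ touches $\varphi_A$ from above at $t$. Hence, except at finitely many breakpoints,
$$
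|\mathrm{cl}_t(A)\setminus A|=\varphi_A'(t),\qquad
\frac{G(\mathrm{cl}_t(A))}{t^2}=\frac{\varphi_A(t)-t\varphi_A'(t)}{t^2}=-\Bigl(\frac{\varphi_A(t)}t\Bigr)'.
$$
The first integral therefore equals $G(A)-\varphi_A(0)=G(A)$. The second equals $\lim_{t\downarrow0}\varphi_A(t)/t\le n-|A|$. ∎

**Corollary 4.** *The scores satisfy $\sum_is_i\le2n^2$. They can be computed in time polynomial in $m$ and $n$, using $O(n^2)$ submodular minimizations.*

**Proof.** By Lemma 3, each of $\sum_ia_i$ and $\sum_i\bar a_i$ is at most $n(n-1)$. Hence $\sum_is_i\le2n(n-1)+2\le2n^2$.

For each $u$, we find the pieces of $\varphi_{\{u\}}$ by the method of Eisner and Severance (1976). Start with the affine functions for $U=V$ and $U=\{u\}$, which touch $\varphi_{\{u\}}$ at zero and at all large $t$, respectively. Given two touching functions that are consecutive in slope, solve the minimization at their crossing point. If the minimum equals their common value, then by concavity they describe $\varphi_{\{u\}}$ between their touching points. Otherwise we obtain a touching function whose slope lies strictly between theirs. All slopes belong to $\{0,\dots,n-1\}$, so $O(n)$ minimizations suffice.

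In the interior of a piece all minimizers have the same cardinality, so the minimizer is unique. By Lemma 2 it is the same set $U$ throughout that interior, and one more minimization finds it. A piece $(t',t'')$ with $t'>0$ contributes $g_i(U)(1/t'-1/t'')$ to $a_i$. The first piece has $G(U)=0$ and contributes nothing. The reflected functions are handled identically. ∎

## 4. Sample Size Upper Bound

This section proves the main result.

**Theorem 5.** *Let $f_1,\dots,f_m$ be non-negative submodular functions on $n$ elements, and let $\epsilon,\delta\in(0,1)$. If*
$$
M\ge\frac{64\,n^2\ln(16n/\delta)}{\epsilon^2},
$$
*then Closure Sampling outputs an $\epsilon$-sparsifier with probability at least $1-\delta$.*

The proof has three steps. In Section 4.1 we assign, for each set $S$, weights to the elements of $V$. The weights sum to $2G(S)$, and changing the membership of light elements cannot lower any term by much, however many of them are changed. In Section 4.2 we reveal the elements from heaviest to lightest. This splits the vector $(g_i(S))_{i\in[m]}$ into non-negative increments, where increments with large entries have short descriptions. In Section 4.3 we apply Proposition 1 to each possible increment and add the errors.

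### 4.1 Changing Light Elements

Fix $S\subseteq V$. With the convention $\sup\emptyset=0$, define
$$
d_S(v)=\begin{cases}
\sup\{t>0: v\in\mathrm{cl}_t(S)\}&\text{if }v\notin S,\\[2pt]
\sup\{t>0: v\in\overline{\mathrm{cl}}_t(V\setminus S)\}&\text{if }v\in S.
\end{cases}
$$
By Lemma 2, each of these sets of values of $t$ is empty or an interval starting at zero, so $d_S(v)$ is its length. By the first part of Lemma 3, the weights outside $S$ sum to $G(S)$. By reflection, so do the weights inside $S$. Thus
$$
\sum_{v\in V}d_S(v)=2G(S). \tag{3}
$$

**Lemma 6.** *For all $i\in[m]$ and all distinct $S,T\subseteq V$,*
$$
g_i(S)\le g_i(T)+s_i\max_{v\in S\triangle T}d_S(v).
$$

**Proof.** Fix $i$ and any $\tau>\max_{v\in S\triangle T}d_S(v)$. The measure $\tau\,dt/t^2$ is a probability measure on $[\tau,\infty)$. So for each $u\in S$ there is a $t_u\ge\tau$ with
$$
g_i\bigl(\mathrm{cl}_{t_u}(\{u\})\bigr)\le\tau\int_\tau^\infty g_i\bigl(\mathrm{cl}_t(\{u\})\bigr)\frac{dt}{t^2}.
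$$
Let $W=\bigcup_{u\in S}\mathrm{cl}_{t_u}(\{u\})$, which is empty if $S$ is empty. By (2), $g_i(W)\le\tau a_i$. By Lemma 2,
$$
S\subseteq W\subseteq\mathrm{cl}_\tau(S).
$$
Every $v\in W\setminus S$ therefore has $d_S(v)\ge\tau$. Such a $v$ is not in $S\triangle T$, so it is not in $T$. This shows that $T\cap W\subseteq S$.

Now apply the same construction to the reflected functions and the set $V\setminus S$, and let $W'$ be the complement of the resulting set. Then $W'\subseteq S$ and $g_i(W')\le\tau\bar a_i$. Every $v\in S\setminus W'$ has $d_S(v)\ge\tau$, and so belongs to $T$. This shows that $S\setminus W'\subseteq T\cap W$.

Together these inclusions give
$$
S=W'\cup(T\cap W).
$$
Using both inequalities in (2),
$$
g_i(S)\le g_i(W')+g_i(T)+g_i(W)\le g_i(T)+\tau s_i.
$$
Letting $\tau$ decrease to the maximum completes the proof. ∎

Taking $T=\emptyset$ shows that $s_i=0$ would force $g_i\equiv0$. It would also force $f_i(\emptyset)=f_i(V)=0$, and hence $f_i\equiv0$. Thus all scores are positive.

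### 4.2 Decomposition into Increments

A *transcript* $\pi$ of length $|\pi|=k$ is a sequence of $k$ distinct elements of $V$, each marked "in" or "out". There are at most $(2n)^k$ transcripts of length $k$. A set is *consistent* with $\pi$ if it contains all the elements marked "in" and none of those marked "out". Define
$$
\kappa_i(\pi)=\min\{g_i(T):T\text{ is consistent with }\pi\}.
$$
This quantity is zero for the empty transcript, and it does not decrease when the transcript is extended.

The *parent* $\pi^-$ of a transcript of length $k\ge1$ is its prefix of length $2^{\lfloor\log_2k\rfloor}-1$. Define the increment of $\pi$ and its height by
$$
D_i(\pi)=\kappa_i(\pi)-\kappa_i(\pi^-)\ge0,\qquad H(\pi)=\max_{i\in[m]}\frac{D_i(\pi)}{s_i}.
$$
Neither quantity depends on the sample.

**Lemma 7.** *For every $S\subseteq V$ there are non-empty transcripts $\pi_1,\dots,\pi_J$ such that*
$$
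g_i(S)=\sum_{j=1}^JD_i(\pi_j)\ \text{ for all }i,\qquad\text{and}\qquad\sum_{j=1}^J|\pi_j|\,H(\pi_j)\le8G(S).
$$

**Proof.** Order the elements so that their weights $d_S(v)$ are $d_1\ge\dots\ge d_n$, and mark them according to membership in $S$. Let $J=\lfloor\log_2n\rfloor+1$. For $0\le j\le J$, let $\pi_j$ consist of the first $\min\{n,2^j-1\}$ marked elements. Then $\pi_j^-=\pi_{j-1}$ for $j\geq 1$. Only $S$ is consistent with $\pi_J$, so the increments telescope to $g_i(S)$.

Let $T$ attain the minimum in $\kappa_i(\pi_{j-1})$. It agrees with $S$ on the first $2^{j-1}-1$ elements. Since $S$ is consistent with $\pi_j$, Lemma 6 gives
$$
D_i(\pi_j)\le g_i(S)-g_i(T)\le s_i\,d_{2^{j-1}},
$$
where the last inequality is trivial if $T=S$. Hence $H(\pi_j)\le d_{2^{j-1}}$.

For $1\le l\le J-1$, the ordering implies $2^ld_{2^l}\le2\sum_{2^{l-1}<a\le2^l}d_a$. Therefore, by (3),
$$
\sum_{j=1}^J|\pi_j|H(\pi_j)\le2\sum_{l=0}^{J-1}2^ld_{2^l}\le4\sum_{a=1}^nd_a=8G(S).\qquad∎
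$$

### 4.3 Combining the Increments

**Proof of Theorem 5.** Let $\Lambda=\ln(16n/\delta)$ and $Z=\sum_is_i$. By Corollary 4 and the assumption on $M$,
$$
\frac{2Z\Lambda}{\epsilon M}\le\frac\epsilon{16}.
$$
For each non-empty transcript $\pi$, apply Proposition 1 with $y_i=D_i(\pi)$, $B=ZH(\pi)$ and $x=|\pi|\Lambda$. This gives
$$
\Bigl|\sum_i(w_i-1)D_i(\pi)\Bigr|\le\frac\epsilon2\sum_iD_i(\pi)+\frac\epsilon{16}|\pi|H(\pi). \tag{4}
$$
The probability that (4) fails for some $\pi$ is at most
$$
\sum_{k\ge1}2(2n)^ke^{-k\Lambda}=2\sum_{k\ge1}(\delta/8)^k\le\frac{2\delta}7.
$$
Suppose that (4) holds for all $\pi$. For any $S$, summing it over the transcripts of Lemma 7 yields
$$
\Bigl|\sum_i(w_i-1)g_i(S)\Bigr|\le\frac\epsilon2G(S)+\frac\epsilon{16}\cdot8G(S)=\epsilon G(S).
$$
This is (1) for every $S\notin\{\emptyset,V\}$.

For each of the two remaining sets, the definition of the scores gives $f_i(S)\le s_iF(S)$. Proposition 1 with $y_i=f_i(S)$, $B=ZF(S)$ and $x=\Lambda$ then gives (1). These two applications fail with total probability at most $4e^{-\Lambda}\le\delta/4$. The overall failure probability is less than $\delta$. ∎

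## 5. Lower Bounds

We give lower bounds for arbitrary sparsifiers, for importance sampling, and for sums of squares. All three split $V$ into two parts $L$ and $R$, and use terms of the form
$$
f(S)=h(S\cap L)\cdot\mathbb I[v\notin S], \tag{5}
$$
where $v\in R$ and $h$ is a monotone submodular function on $L$ with $h(\emptyset)=0$. We call $v$ the *sink* of the term.

Such a term is submodular. Its mixed difference in two elements of $L$ is non-positive because $h$ is submodular. Its mixed difference in $x\in L$ and $v$ has the form $h(A)-h(A\cup\{x\})\le0$. All other mixed differences vanish.

On a set $S=A\cup(R\setminus\{v\})$ with $A\subseteq L$, only terms with sink $v$ can be non-zero. A sparsifier must therefore approximate the sum of the functions $h$ separately for each sink.

The simplest example is the *bipartite instance*. It has $|L|=\lceil n/2\rceil$ and one term $\mathbb I[u\in S,\,v\notin S]$ for each $(u,v)\in L\times R$. Taking $A=\{u\}$ shows that all $\lfloor n^2/4\rfloor$ weights must lie in $[1-\epsilon,1+\epsilon]$.

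### 5.1 Size Lower Bound

**Theorem 8.** *There is a universal constant $c>0$ such that for all $n\ge128$ and $2^{-n/256}\le\epsilon<1$, some sum of non-negative submodular functions on $n$ elements has no $\epsilon$-sparsifier of size less than $cn^2/\epsilon^2$.*

The construction has two ingredients. The first shows that monotone submodular functions can encode arbitrary signs on exponentially many sets, with a constant relative margin. The second is a small family of sign vectors that detects any large change in the weights.

**Lemma 9.** *Let $k\ge64$, $r=\lfloor k/8\rfloor$ and $\psi(a)=a(4k-a)$. There is a family $\mathcal C$ of at least $e^{k/8}-1$ subsets of $[k]$, each of size greater than $k/4$, with the following property. For every $\chi:\mathcal C\to\{-1,0,1\}$ there is a monotone submodular $h$ on $[k]$ such that $h(A)=\psi(|A|)$ whenever $|A|\le1$, and*
$$
h(C)=\psi(|C|)+r^2\chi(C)\qquad\text{for all }C\in\mathcal C.
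$$

**Proof.** By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ sets. Starting from $\emptyset$, we can thus greedily choose at least $e^{k/8}$ sets at pairwise distance greater than $k/4$. Remove $\emptyset$ to obtain $\mathcal C$, and define
$$
h(A)=\psi(|A|)+\sum_{C\in\mathcal C}\chi(C)\bigl[r-|A\triangle C|\bigr]_+^2.
$$
The stated values follow from the distance condition.

The four sets in a mixed difference are within distance two of each other. At most one summand is non-zero on them, since otherwise two members of $\mathcal C$ would be within distance $2(r-1)+2\le k/4$. Up to sign, the mixed difference of that summand is a second difference of $a\mapsto[r-a]_+^2$, so its absolute value is at most $2$. The mixed difference of $\psi(|A|)$ is $-2$. Hence $h$ is submodular.

Adding an element increases $\psi(|A|)$ by more than $2k$ and changes the sum by at most $2r$. Hence $h$ is monotone. ∎

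**Lemma 10.** *Let $q\ge2$ be a power of two, let $b\ge1$ be an integer, and let $\ell=bq$. There is a set $\Sigma\subseteq\{\pm1\}^\ell$ of at most $2^bq^4$ vectors such that for every $z\in\mathbb R^\ell$,*
$$
\|z\|_1\le\sqrt{3q}\,\max_{\sigma\in\Sigma}\langle\sigma,z\rangle.
$$

**Proof.** Evaluate a uniformly random polynomial of degree at most three at all points of $\mathbb F_q$, and apply a fixed balanced map $\mathbb F_q\to\{\pm1\}$. This gives a vector $\xi$ of $q$ four-wise independent uniform signs, which takes at most $q^4$ values.

For $y\in\mathbb R^q$, the variable $Y=\langle\xi,y\rangle$ satisfies $\mathbb EY^2=\|y\|_2^2$ and $\mathbb EY^4\le3\|y\|_2^4$. Hölder's inequality gives $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. Hence
$$
\mathbb E|Y|\ge\|y\|_2/\sqrt3\ge\|y\|_1/\sqrt{3q}.
$$
Let $\Sigma$ consist of all concatenations $(\pm\xi,\dots,\pm\xi)$ of $b$ blocks. Split $z$ into blocks $z^1,\dots,z^b$. By averaging, some value of $\xi$ satisfies $\sum_j|\langle\xi,z^j\rangle|\ge\|z\|_1/\sqrt{3q}$. Choosing the sign of each block appropriately proves the claim. ∎

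We now combine the two lemmas. Let $k\ge64$, let $q$ be a power of two with $2\le q\le2^{k/64}$, and set $b=\lfloor k/16\rfloor$ and $\ell=bq$. Then $|\Sigma|\le2^{k/8}\le e^{k/8}-2$, so we can assign distinct sets $C_\sigma\in\mathcal C$ to the vectors $\sigma\in\Sigma\cup\{0\}$. Lemma 9 provides monotone submodular functions $h_1,\dots,h_\ell$ with
$$
h_j(C_\sigma)=\psi_\sigma+r^2\sigma_j,\qquad\text{where }\psi_\sigma=\psi(|C_\sigma|)\in\bigl[\tfrac34k^2,\,3k^2\bigr]\text{ and }\tfrac k9\le r\le\tfrac k8. \tag{6}
$$

**Proof of Theorem 8.** If $\epsilon>1/4000$, use the bipartite instance. Otherwise let $k=|L|=\lceil n/2\rceil$, and let $q$ be the largest power of two not exceeding $(2000\epsilon)^{-2}$. Then $2\le q\le2^{k/64}$. Include a term (5) for each $h_j$ and each sink.

Fix an $\epsilon$-sparsifier and a sink. Let $w_1,\dots,w_\ell$ be the weights of the terms with that sink, and let $z_j=w_j-1$. Testing on $C_0$ gives $|\sum_jz_j|\le\epsilon\ell$. Testing on $C_\sigma$ for $\sigma\in\Sigma$ gives
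$$
\Bigl|\psi_\sigma\sum_jz_j+r^2\langle\sigma,z\rangle\Bigr|\le\epsilon\ell(\psi_\sigma+r^2).
$$
Hence $|\langle\sigma,z\rangle|\le(2\psi_\sigma/r^2+1)\epsilon\ell\le487\epsilon\ell$. By Lemma 10,
$$
\|z\|_1\le487\sqrt{3q}\,\epsilon\ell<\ell/2.
$$
Each zero weight contributes $1$ to $\|z\|_1$, so more than $\ell/2$ of these weights are non-zero. Summing over the sinks, the size is at least $\lfloor n/2\rfloor\,\ell/2=\Omega(n^2/\epsilon^2)$. ∎

### 5.2 Importance Sampling Lower Bound

No choice of sampling probabilities improves the order of the sample size in Theorem 5 at constant confidence.

**Theorem 11.** *Let $n$ exceed a universal constant, let $N=\lfloor n^2/4\rfloor$, and let $\epsilon\in(0,1/4]$. On the bipartite instance, importance sampling with any distribution $p$ and any $M\le N\ln(N)/(144\epsilon^2)$ produces an $\epsilon$-sparsifier with probability at most $1/2$.*

We use the reverse Chernoff bound of Klein and Young (2015). It states that if $X$ is binomial with mean $\mu$ and success probability at most $1/2$, and $\eta\in(0,1/2]$ satisfies $\eta^2\mu\ge3$, then $\mathbb P[X\le(1-\eta)\mu]\ge e^{-9\eta^2\mu}$.

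**Proof.** We may assume that every $p_i$ is positive, since otherwise the method always fails. At least $N/2$ indices have $p_i\le2/N$. For each such index, $\mu_i=Mp_i\le\ln(N)/(72\epsilon^2)$.

If $\mu_i\ge12$, apply the bound above with $\eta=\max\{2\epsilon,\sqrt{3/\mu_i}\}$. If $\mu_i<12$, use $\mathbb P[X_i=0]\ge e^{-2\mu_i}$. In both cases,
$$
\mathbb P[w_i\le1-2\epsilon]\ge\rho:=\min\{N^{-1/2},e^{-27}\}.
$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, the probability that they all exceed given thresholds is at most the product of the individual probabilities. The success probability is therefore at most $(1-\rho)^{N/2}$, which tends to zero as $n$ grows. ∎

### 5.3 Lower Bound for Sums of Squares

Spectral methods for submodular hypergraphs use the energy $\sum_i\hat f_i(x)^2$, where $\hat f_i$ is the Lovász extension of $f_i$ (Li and Milenkovic, 2018). On the indicator vector of $S$, this energy equals $\sum_if_i(S)^2$. The following result shows that Theorem 5 does not extend to it.

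**Theorem 12.** *There is a universal constant $c>0$ such that the following holds for all sufficiently large $n$ and all $2^{-c\sqrt n}\le\epsilon\le c$. There are non-negative submodular functions $f_i$ on $n$ elements for which every $w\in\mathbb R_+^m$ satisfying*
$$
\Bigl|\sum_i(w_i-1)f_i(S)^2\Bigr|\le\epsilon\sum_if_i(S)^2\qquad\text{for all }S\subseteq V
$$
*has at least $cn^{5/2}/\epsilon^2$ non-zero entries.*

The proof places a copy of the functions in (6) on each of many lines in a finite plane. Two lines share at most one point, and squaring makes their interference small.

**Proof.** Choose a prime $k\in[\sqrt{n/8},\sqrt{n/2}]$, which is at least $64$ for large $n$. Identify $L$ with $\mathbb F_k^2$, so that $|R|\ge n/2$. Consider the $k^2$ non-vertical lines. Each has $k$ points, and each point lies on $k$ of them.

Let $q$ be the largest power of two not exceeding $(4\cdot10^5\epsilon)^{-2}$. For small enough $c$ we have $2\le q\le2^{k/64}$, so the functions in (6) are available. Identify each line $\lambda$ with $[k]$. For each line, each $j\in[\ell]$ and each sink, include the term (5) with $h(A)=h_j(A\cap\lambda)$.

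Fix a sink. Write $z_{\lambda,j}=w_{\lambda,j}-1$ for its terms, and let $\zeta_\lambda=\sum_jz_{\lambda,j}$. Every $h_j$ equals $4k-1$ on singletons, so testing on $A=\{x\}$ gives
$$
\Bigl|\sum_{\lambda\ni x}\zeta_\lambda\Bigr|\le\epsilon k\ell. \tag{7}
$$

Now fix a line $\lambda$, and test on its copy of $C_\sigma$, where $\sigma\in\Sigma\cup\{0\}$. Every other line meets this set in at most one point. The unweighted sum of squares is thus at most $\ell(4k^2)^2+k^2\ell(4k)^2=32k^4\ell$, and the error equals
$$
\sum_jz_{\lambda,j}h_j(C_\sigma)^2+(4k-1)^2\sum_{x\in C_\sigma}\Bigl(\sum_{\lambda'\ni x}\zeta_{\lambda'}-\zeta_\lambda\Bigr).
$$
Combining this with (7),
$$
\Bigl|\sum_jz_{\lambda,j}\Bigl(h_j(C_\sigma)^2-(4k-1)^2|C_\sigma|\Bigr)\Bigr|\le48\epsilon k^4\ell. \tag{8}
$$

For $\sigma=0$, the coefficient of $z_{\lambda,j}$ in (8) does not depend on $j$, and it is at least $\frac9{16}k^4-16k^3\ge\frac5{16}k^4$. Hence $|\zeta_\lambda|\le154\epsilon\ell$.

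For $\sigma\in\Sigma$, the coefficient is $\beta_\sigma+2\psi_\sigma r^2\sigma_j$, where $\beta_\sigma=\psi_\sigma^2+r^4-(4k-1)^2|C_\sigma|$. By (6), $|\beta_\sigma|\le10k^4$ and $2\psi_\sigma r^2\ge k^4/54$. Therefore
$$
|\langle\sigma,z_\lambda\rangle|\le54\,(48+1540)\,\epsilon\ell\le10^5\epsilon\ell.
$$
Lemma 10 now gives $\|z_\lambda\|_1\le10^5\sqrt{3q}\,\epsilon\ell<\ell/2$. So each pair of a line and a sink has more than $\ell/2$ non-zero weights. The total is at least
$$
|R|\,k^2\ell/2=\Omega(nk^3/\epsilon^2)=\Omega(n^{5/2}/\epsilon^2).\qquad∎
$$

## References

M.-F. Balcan and N. J. A. Harvey. Learning submodular functions. In *STOC*, 2011.

A. A. Benczúr and D. R. Karger. Approximating s-t minimum cuts in $\tilde O(n^2)$ time. In *STOC*, 1996.

Y. Chen, S. Khanna, and A. Nagda. Near-linear size hypergraph cut sparsifiers. In *FOCS*, 2020.

M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23(4), 1976.

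S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2), 1980.

W. S. Fung, R. Hariharan, N. J. A. Harvey, and D. Panigrahi. A general framework for graph sparsification. In *STOC*, 2011.

A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying sums of norms. In *FOCS*, 2023.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11(1), 1983.

Y. Kenneth and R. Krauthgamer. Cut sparsification and succinct representation of submodular hypergraphs. In *ICALP*, 2024.

S. Khanna, A. Putterman, and M. Sudan. Almost-tight bounds on preserving cuts in classes of submodular hypergraphs. In *ICALP*, 2024.

P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4), 2015.

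M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. In *SODA*, 2010.

P. Li and O. Milenkovic. Submodular hypergraphs: p-Laplacians, Cheeger inequalities and spectral clustering. In *ICML*, 2018.

C. Liu and Y. Zhang. Rank-independent spectral hypergraph sparsification via global-dictionary chaining. arXiv:2607.09074, 2026.

B. Mirzasoleiman, A. Badanidiyuru, and A. Karbasi. Fast constrained submodular maximization: Personalized data summarization. In *ICML*, 2016.

K. Oko, S. Sakaue, and S. Tanigawa. Nearly tight spectral sparsification of directed hypergraphs. In *ICALP*, 2023.

K. Quanrud. Quotient sparsification for submodular functions. In *SODA*, 2024.

A. Rafiey and Y. Yoshida. Sparsification of decomposable submodular functions. In *AAAI*, 2022.

A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80(2), 2000.

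P. Stobbe and A. Krause. Efficient minimization of decomposable submodular functions. In *NIPS*, 2010.

D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2), 1978.
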